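# Second-Order Cone Barriers and Lower Bounds in Interior Point Decomposition of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear program

$$\text{Maximize } c^Tx \ \text{ subject to } Ax=a,\ Bx=b,\ x\ge 0,$$

Kojima, Megiddo, Mizuno and Shindoh apply Newton's method to a function of the multipliers $w$ of $Ax=a$. It is obtained by minimizing the dual logarithmic barrier function exactly over all other variables. We show that such a minimization can erase the polyhedral character of a barrier. A system of $O(\ln(1/\eta)+\ln\ln(1/\epsilon))$ linear inequalities reproduces a multiple of the barrier of the three-dimensional second-order cone, up to a constant and an error $\epsilon$, at all points of relative depth at least $\eta$.

We use this to build linear programs with $n$ variables and input size $L$ on which Newton's method needs $\Omega(nL/\ln L)$ iterations. With three coupling constraints it needs that many to reach the central trajectory from $w=0$. With two it needs that many to trace the trajectory, if it recenters after each halving of the barrier parameter. The known upper bounds are $O(nL)$. The lower bounds hold for all step lengths that stop a fraction of order $L^{-3}$ short of the end of the descent interval, including exact line search.

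## 1. Introduction.

This paper asks how far the iteration bounds of interior point decomposition can be improved by better step lengths, by larger reductions of the barrier parameter, or by having few coupling constraints. Let $A\in R^{m\times n}$ and $B\in R^{k\times n}$, and consider

$$\begin{array}{llll}\mathcal P & \text{Maximize} & c^Tx & \text{subject to } Ax=a,\ Bx=b,\ x\ge0.\\ \mathcal D & \text{Minimize} & a^Tw+b^Ty & \text{subject to } z=A^Tw+B^Ty-c\ge0.\end{array}$$

The data are integers, and $L$ is their total binary length. We keep the assumptions of Kojima, Megiddo, Mizuno and Shindoh [7]:

(A) $\{x>0: Ax=a,\ Bx=b\}$ is nonempty and bounded.

(B) $\{x>0: Bx=b\}$ is nonempty and bounded.

(C) The $m+k$ rows of $A$ and $B$ are linearly independent.

Vertical decomposition works with

$$\tilde f^d(t,w)=\min_y\Big\{a^Tw+b^Ty-t\sum_{j=1}^n\ln z_j : z=A^Tw+B^Ty-c>0\Big\},\qquad t>0. \tag{1}$$

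The function of horizontal decomposition differs from (1) by a term independent of $w$ [7, Theorem 3.2], so our results apply to both. As in [7], the inner problem is solved exactly.

The function $\tilde f^d(t,\cdot)/t$ is self-concordant on $R^m$. We call $w$ *centered* for $t$ if its Newton decrement $\lambda$ is at most $1/4$. Theorem 6.4 of [7] analyzes two algorithms:

- The *centering algorithm* takes Newton steps of length $1/(1+\lambda)$, or of length $1$ when $\lambda\le2-\sqrt3$. For $t=2^{2L}$ it goes from $w=0$ to a centered point in $O(nL)$ iterations.
- The *tracing algorithm* multiplies $t$ by $1-1/(11\sqrt n)$ before each Newton step. It reduces $t$ by a factor $2^{O(L)}$ in $O(\sqrt nL)$ iterations.

Both bounds depend on $n$, although Newton's method runs in $R^m$ on a function that is finite everywhere. We prove the following results. A step is called *safe* if it would still not increase the function after being lengthened by a factor $1+1/\Gamma$. In (b) and (c), $\Gamma=\Theta(L^3)$, and $L$ may have any order between $n\ln n$ and $2^{cn}$ for a small constant $c>0$.

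(a) Let $q(u)=u_0^2-u_1^2-\dots-u_p^2$. There are $2d=O(p(\ln(p/\eta)+\ln\ln(1/\epsilon)))$ linear inequalities whose logarithmic barrier, minimized over auxiliary variables, is within $\epsilon$ of $-d\ln q(u)+\text{const}$ whenever $u_0>0$ and $q(u)\ge\eta u_0^2$. This number has optimal order when $\eta\le1/p$ and $\epsilon\ge e^{-1/\eta}$.

(b) On a program with $m=3$, every sequence of safe Newton steps from $w=0$ to a centered point has $\Omega(nL/\ln L)$ steps.

(c) On a program with $m=2$, consider methods that reduce $t$ by factors of at most $\Gamma$ and recenter by safe Newton steps after each reduction. To cross a certain range of $\ln t$ of length $\Theta(L)$, they need $\Omega(L\sqrt{n/\ln L})$ steps and reductions. If every factor is at least $2$, they need $\Omega(nL/\ln L)$.

(d) On a program with $m=2$ and $L=n^{O(1)}$, the centering algorithm needs $2^{\Omega(\sqrt n)}$ iterations to pass from one point of the trajectory to a centered point for a suitable smaller $t$.

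Within this class of methods, therefore, the two bounds of [7] can be improved by at most the factors $\ln L$ and $\sqrt{\ln L}$. Large reductions of $t$ are slower in the worst case than small ones.

Section 2 fixes notation and shows that the usual step lengths are safe. Section 3 proves (a). Section 4 constructs the two programs, Section 5 studies one Newton step on them, and Section 6 proves (b)–(d). Section 7 describes what is left open. The Newton directions are calculated in the Appendix.

The folding inequalities and the tower of variables in Section 3 are due to Ben-Tal and Nemirovski [2]. Kaibel and Pashkovich [5] developed folding into a general method, and Kocuk [6] gave rational versions. Those papers approximate the cone as a set. This does not determine the barrier, which depends on the inequalities chosen. The new point in (a) is that a suitable chain of folds reproduces the barrier itself, and hence its Newton directions.

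The framework of [7] has been developed in [8, 9, 13, 14]. The long-step methods of Zhao [14] and of Mehrotra and Özevin [8] have bounds linear in the number of variables. Published lower bounds concern methods without decomposition. Powell [11] showed that Karmarkar's algorithm can take order $n$ iterations by creeping along a polygon that approximates a circle. Our iterates creep in the same way, and that mechanism should be credited to him. Todd and Ye [12] proved a bound $\Omega(n^{1/3})$ for long-step primal-dual methods. The winding central paths of [1, 4] apply to methods that stay near the path, which include methods with $O(\sqrt nL)$ iterations. None of these results gives a bound close to the product $nL$.

## 2. Notation and Step Lengths.

Self-concordance is meant with the standard constant and a positive definite Hessian. At a given point $w$ we write

$$\|h\|_f=(h^T\nabla^2f(w)h)^{1/2},\qquad dw=-\nabla^2f(w)^{-1}\nabla f(w),\qquad \lambda=\|dw\|_f .$$

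We use the following facts [10, Chapter 5], in which $r=\|h\|_f$.

(S1) If $r<1$, then $w+h$ is in the domain, and the local norms at $w$ and $w+h$ differ by a factor of at most $1/(1-r)$.

(S2) We have, with $r<1$ required in the upper bound,

$$r-\ln(1+r)\le f(w+h)-f(w)-\nabla f(w)^Th\le-r-\ln(1-r). \tag{2}$$

(S3) If $\lambda<1$, then $f$ has a minimizer within local distance $\lambda/(1-\lambda)$ of $w$, and $f(w)-\min f\le-\lambda-\ln(1-\lambda)$. So a point with $\lambda\le1/4$ is within distance $1/2$ of the minimizer, in the norm at the minimizer.

(S4) Minimization over some of the variables, when attained, preserves self-concordance.

Let $f=\tilde f^d(t,\cdot)/t$ and $\Gamma\ge4$. A step length $\sigma\ge0$ is *safe* if

$$f\big(w+(1+1/\Gamma)\sigma\,dw\big)\le f(w). \tag{3}$$

By convexity, a safe step does not increase $f$, and every shorter step is safe. Any step that does not increase $f$ becomes safe when multiplied by $\Gamma/(\Gamma+1)$. Safe lengths may exceed $1$ and may be chosen with full knowledge of the program.

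**Lemma 2.1.** *If $f(w)-\min f\le\Gamma/4-1$, then exact line search and the step of the centering algorithm are safe.*

*Proof:* Let $\sigma^*$ minimize $\phi(\sigma)=f(w+\sigma\,dw)$. Put $D=\phi(0)-\phi(\sigma^*)$ and $r=\sigma^*\phi''(\sigma^*)^{1/2}$. By (2), $D\ge r^2/(2+2r)$. Hence $r\le2D+1$ and $\Gamma\ge2r+2$. Again by (2),

$$\phi((1+1/\Gamma)\sigma^*)-\phi(\sigma^*)\le(r/\Gamma)^2\le D,$$

so $\sigma^*$ is safe.

By (S1), $\phi'(\sigma)\le-\lambda^2+\sigma\lambda^2/(1-\sigma\lambda)$ for $\sigma\lambda<1$, so $1/(1+\lambda)\le\sigma^*$. If $\lambda\le2-\sqrt3$, put $r=(1+1/\Gamma)\lambda\le0.335$. Then $\phi(1+1/\Gamma)-\phi(0)\le-r\lambda+r^2/(2-2r)\le0$. ∎

The next estimate is classical. We record it for comparison with the lower bounds.

**Lemma 2.2.** *If $w$ is centered for $t'=\kappa t$, where $\kappa\ge1$, then*

$$f(w)-\min f\le1+\sqrt n(\kappa-1)/2+n(\kappa-1-\ln\kappa). \tag{4}$$

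*Proof:* Complete $w$ by the inner minimizer $y$ for $t'$. The full barrier function in $(w,y)$ has the same decrement there, because its $y$-gradient vanishes. By (S3), its value exceeds that at the central point for $t'$ by at most $1$. The objective divided by $t'$ has dual norm at most $\sqrt n$ at that central point, so it differs between the two points by at most $\sqrt n/2$.

Passing from $t'$ to $t$ adds $\kappa-1$ times this scaled objective. Finally, the central point for $t'$ is within $n(\kappa-1-\ln\kappa)$ of the minimum value for $t$ [3, Section 11.5]. ∎

With [7, Theorem 5.5], this shows that the centering algorithm recenters in $O(1+n(\kappa-1-\ln\kappa))$ iterations.

## 3. Reproducing the Barrier of a Second-Order Cone.

Let $K_p=\{u\in R^{p+1}:u_0\ge0,\ q(u)\ge0\}$. A *system* is a list of linear forms $z_j(u,y)$ in $u$ and auxiliary variables $y$. Its *reduced barrier* is

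$$\Phi(u)=\inf_y\Big\{-\sum_j\ln z_j(u,y):z(u,y)>0\Big\}.$$

A system of $2d$ forms *reproduces $K_p$ on $\Omega$ with error $\epsilon$* if it has two properties. First, $z(u,y)\ge0$ implies $u\in K_p$, and $z(0,y)\ge0$ implies $y=0$. Second, for some constant $C$,

$$\Phi\ge C-d\ln q\ \text{ on } \operatorname{int}K_p,\qquad \Phi\le C-d\ln q+\epsilon\ \text{ on }\Omega. \tag{5}$$

The first property ensures that the infimum is attained on the domain of $\Phi$, so $\Phi$ is self-concordant. Clearing denominators in the forms changes only $C$.

**Theorem 3.1.** *Let $p\ge2$ and $0<\eta,\epsilon\le1/4$. Some system with integer coefficients and*

$$d=O\big(p(\ln(p/\eta)+\ln\ln(1/\epsilon))\big)$$

*reproduces $K_p$ on $\{u:u_0>0,\ q(u)\ge\eta u_0^2\}$ with error $\epsilon$. Every such system has $d=\Omega(p\ln(1/\eta))$.*

We first treat $K=K_2$. A *fold* in coordinate $i\in\{1,2\}$ replaces $u_i$ by a new variable $u_i'$ and contributes the forms $u_i'-u_i$ and $u_i'+u_i$. If $u'$ is the resulting vector, then

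$$(u_i'-u_i)(u_i'+u_i)=q(u)-q(u'). \tag{6}$$

The whole construction rests on this identity.

A *motion* is a linear map that preserves $q$ and $K$. A *chain* consists of $d-2$ successive folds, with motions inserted anywhere, followed by the four forms $u_0\pm u_1\pm u_2$ of the last vector. The *standard orbit* of a point $u\in K$ with $q(u)=d$ is obtained by choosing $u_i'=(u_i^2+1)^{1/2}$ at every fold. Along it, each fold lowers $q$ by $1$. Write $E(u)=u_1^2+u_2^2$.

**Lemma 3.2.** *Let $\Omega\subset\operatorname{int}K$ be closed under positive scaling, and let $\epsilon\le1/4$. If every standard orbit starting in $\Omega$ ends with $E\le\epsilon$, then the chain reproduces $K$ on $\Omega$ with error $\epsilon$.*

*Proof:* Suppose all forms are nonnegative. The last vector lies in $K$. Since $|u_i|\le u_i'$ at each fold, so do all earlier vectors. A fold preserves $u_0$, so all vectors vanish if the first one does.

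Now suppose all forms are positive. Let $\delta_1,\dots,\delta_{d-2}$ be the products (6), and let $u^*$ be the last vector. The last four forms have product $q(u^*)^2-4(u_1^*u_2^*)^2$. Since $\sum\delta_j+q(u^*)=q(u)$, the arithmetic-geometric mean inequality gives

$$\prod_jz_j\le4\,\delta_1\cdots\delta_{d-2}\,\big(q(u^*)/2\big)^2\le4\,(q(u)/d)^d .$$

On a standard orbit starting in $\Omega$ we have $\delta_j=1$ and $q(u^*)=2$. All forms are positive there, and their product is at least $4-\epsilon^2\ge4e^{-\epsilon}$. Homogeneity extends this estimate to all of $\Omega$. ∎

It remains to drive all standard orbits to the axis of the cone. A *round* consists of a fold in each of the two coordinates, followed by a motion.

**Lemma 3.3.** *Let $Q\ge4$, $\bar E>0$ and $0<\epsilon\le1/4$. There is a round with a rational motion that takes every $u\in K$ with $q(u)=Q$ and $E(u)\le\bar E$, under the standard folds, to a vector with*

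$$E\le\min\{\bar E/2+1,\ 5\bar E^2/16\}+\epsilon/10 .$$

*The entries of the motion have $O(\ln((Q+\bar E)/\epsilon))$ bits.*

*Proof:* The folds give $(u_0,\xi)$, where $\xi_i=(1+u_i^2)^{1/2}$ and $q(u_0,\xi)=Q'=Q-2$. For $\gamma=(\gamma_0,\bar\gamma)\in K$ with $q(\gamma)=1$, the matrix

$$\begin{pmatrix}\gamma_0&-\bar\gamma^T\\-\bar\gamma&I+\bar\gamma\bar\gamma^T/(1+\gamma_0)\end{pmatrix}$$

is a motion taking $\gamma$ to $(1,0,0)$. The image of $(u_0,\xi)$ has $E=(\gamma_0u_0-\bar\gamma^T\xi)^2-Q'$. We use $\gamma=(1,\beta,\beta)/(1-2\beta^2)^{1/2}$ with the better of two values of $\beta$.

For the first value, write $u_0=\sqrt{Q'}\cosh r$ and $|\xi|=\sqrt{Q'}\sinh r$. Here $0\le r\le\bar r$, where $Q'\sinh^2\bar r=\bar E+2$. Take $\beta=\frac12\tanh\bar r$. Since $\xi_1+\xi_2\ge|\xi|$,

$$0<\frac{\gamma_0u_0-\bar\gamma^T\xi}{\sqrt{Q'}}\le\frac{\cosh r-\beta\sinh r}{(1-2\beta^2)^{1/2}} .$$

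The right side is convex in $r$. With $S=\sinh^2\bar r$, its square is $1+S/2$ at $r=\bar r$, and $(1+S)/(1+S/2)\le1+S/2$ at $r=0$. So the new $E$ is at most $Q'S/2=\bar E/2+1$.

For the second value, take $\beta=Q^{-1/2}$. Then $(u_0,\xi)=u_0(1,\beta,\beta)+(0,\delta)$, where

$$|\delta_i|=\big|(1+u_i^2)^{1/2}-(1+E(u)/Q)^{1/2}\big|\le\tfrac12\,|u_i^2-E(u)/Q| .$$

The lower right block of the motion has norm $\gamma_0$. So the new $E$ is at most

$$\gamma_0^2|\delta|^2\le\frac{\bar E^2}{4}\cdot\frac{1-2/Q+2/Q^2}{1-2/Q}\le\frac5{16}\bar E^2 .$$

In both cases $\gamma_0\le\sqrt2$. Write $\gamma=(1+|s|^2,2s)/(1-|s|^2)$ with $s\in R^2$, $|s|<1/2$, and round $s$ to $b$ binary places. The motion becomes rational, and $E$ changes by $O((Q+\bar E)2^{-b})$. ∎

We shall also need the coordinates

$$v=(v_1,v_2,v_3)=(u_0-u_1,\ u_2,\ u_0+u_1),\qquad q(v)=v_1v_3-v_2^2,$$

and the regions

$$\Omega(\ell,\eta)=\{v:v_1,v_3>0,\ \ q(v)\ge\eta v_1v_3,\ \ |\ln(v_3/v_1)|\le2\ell\}.$$

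**Lemma 3.4.** *Let $\ell\ge1$ and $0<\eta,\epsilon\le1/4$. Some integer system with $d=\Theta(\ln(\ell/\eta)+\ln\ln(1/\epsilon))$ reproduces $K$ on $\Omega(\ell,\eta)$ with error $\epsilon$. It has $d-2$ auxiliary variables and binary length $\Theta(\ell)+(d+\ln(1/\epsilon))^{O(1)}$.*

*Proof:* Choose $j$ with $2\ell\le2^j<4\ell$, and put $\beta_i=2^{2^{j-i}}$. For $i=1,\dots,j$, fold in coordinate $u_1$ and apply the motion $v\mapsto(\beta_iv_1,v_2,v_3/\beta_i)$. Follow this by $J$ rounds, so that $d=j+2J+2$.

Let $S_i$ be the value of $v_1+v_3$ after the $i$th motion, and put $P=(d/\eta)^{1/2}$. A standard orbit from $\Omega(\ell,\eta)$ starts with $v_1v_3\le P^2$ and $S_0\le2P\beta_0$. Each of the first $j$ folds preserves $v_1+v_3$, decreases $v_1v_3$ and leaves $v_1\le v_3$. Hence

$$S_i\le\beta_iP+S_{i-1}/\beta_i .$$

As $\beta_{i-1}=\beta_i^2$, induction gives $S_i\le(i+2)P\beta_i$. So the rounds start with $E\le S_j^2/4\le d^3/\eta$.

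Choose the rounds by Lemma 3.3. After $O(\ln(d/\eta))$ rounds the bound $\bar E$ is at most $5/2$. Each further round replaces it by at most $\max\{0.35\bar E^2,\epsilon\}$. Since $0.35\cdot5/2<1$, it is at most $\epsilon$ after $O(1+\ln\ln(1/\epsilon))$ more rounds, and it stays so. Thus $J$ can be a large constant multiple of $\ln(\ell/\eta)+\ln\ln(1/\epsilon)$, and Lemma 3.2 applies.

To control the length, use $S_i$ as the new variable of the $i$th fold, for $i\le j$. The vector after the $i$th motion is determined by $v_2$ and the equations

$$v_1+v_3=S_i,\qquad v_1/\beta_i+\beta_iv_3=S_{i-1}.$$

So the forms of that fold have $O(1)$ nonzero coefficients, with $\Theta(2^{j-i})$ bits in all. The remaining forms involve only $S_{j-1}$, $S_j$, $v_2$ and later variables, through products of at most $J$ motions from Lemma 3.3. ∎

*Proof of Theorem 3.1:* For $p=2$ the set in the theorem lies in $\Omega(\ln(4/\eta),\eta)$, so Lemma 3.4 applies.

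For general $p$, introduce variables $r_2,\dots,r_{p-1}$ and put $r_1=u_1$, $r_p=u_0$. Impose the system for $K$, with parameters $\eta/p$ and $\epsilon/p$, on each triple $(r_i,r_{i-1},u_i)$, $2\le i\le p$. The first property is inherited. The values $q_i$ of $q$ on the triples add up to $q(u)$, so the arithmetic-geometric mean inequality gives the lower bound in (5). The choice $q_i=q(u)/(p-1)$ satisfies $q_i\ge(\eta/p)r_i^2$ and gives the upper bound.

Conversely, the projection of $\{z\ge0\}$ contains $\{u\in K_p:q(u)\ge\eta u_0^2\}$ and lies in $K_p$. After a scaling of $u_0$, it lies between $K_p$ and $\{|(u_1,\dots,u_p)|\le(1+\eta)u_0\}$. Ben-Tal and Nemirovski [2, Section 3] proved that this requires $\Omega(p\ln(1/\eta))$ inequalities. ∎

Theorem 3.1 turns a decomposition of a second-order cone program into one of a linear program with the same multipliers $w$.

**Corollary 3.5.** *Let $G_1,\dots,G_r$ be affine maps into $R^{p+1}$, and put*

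$$\varphi(t,w)=\inf_y\Big\{a^Tw+b^Ty-t\sum_i\ln q(G_i(w,y)):G_i(w,y)\in\operatorname{int}K_p\Big\}.$$

*Replace each cone by the system of Theorem 3.1. The function (1) of the resulting linear program, read as an infimum, satisfies*

$$0\le\tilde f^d(t,w)-\varphi(dt,w)-rCt\le r\epsilon t$$

*whenever $\varphi(dt,w)$ is attained at a point where $q(G_i)\ge\eta(G_i)_0^2$ for all $i$.*

*Proof:* Apply the first inequality of (5) at every $y$, and the second at the minimizer. ∎

Closeness of values is enough to control Newton's method.

**Lemma 3.6.** *Let $f,g$ be self-concordant, and suppose $|f-g|\le\epsilon\le10^{-6}$ on $\{w+h:\|h\|_g\le1/2\}$. Then their local norms at $w$ agree within a factor $1+O(\epsilon^{1/3})$. Their Newton directions, measured in $\|\cdot\|_g$, and their decrements differ by $O(\epsilon^{1/3})(1+\lambda_g)$.*

*Proof:* Let $\max\{\|h\|_f,\|h\|_g\}=1$ and $s=\epsilon^{1/3}$. By (2), the second-order expansions of $f$ and $g$ at $w\pm sh$ have errors at most $s^3$. Adding and subtracting them gives

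$$\big|\,\|h\|_f^2-\|h\|_g^2\big|\le8\epsilon^{1/3},\qquad|(\nabla f(w)-\nabla g(w))^Th|\le3\epsilon^{2/3}.$$

Thus the two Newton systems have nearly equal matrices and right sides in the norm of $g$, and the assertions follow. ∎

## 4. Two Linear Programs.

Let $c_0>0$ be a small absolute constant. Take positive integers $n,\ell,\Gamma$ with $n$ sufficiently large and

$$\max\{n,\ell\}\le\Gamma\le2^{c_0n}.$$

Put $U=2^{\lceil\ln^2\Gamma\rceil}$. Let $z(v,y)$ be the system of Lemma 3.4 for $\Omega=\Omega(\ell+2,\Gamma^{-18})$ and $\epsilon=1/U$. Then $d=\Theta(\ln\Gamma)$. Define

$$N=n-2d-1,\qquad\nu=N+2d,\qquad M=\frac N{2d},\qquad\bar v=(1,\,1-1/N,\,1).$$

We choose $c_0$ so that $M>2000$. Note that $M=\Theta(n/\ln\Gamma)$ and $\bar v\in\Omega$.

Both programs have the dual form

$$\begin{array}{ll}\text{Minimize}&\pi(v)+U\zeta\\ \text{subject to}&z(v+\zeta\bar v,y)\ge0,\qquad(v+\zeta\bar v)_2\ge0\ \ (N\text{ copies}),\qquad\zeta\ge0,\end{array} \tag{7}$$

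with $n$ inequalities and inner variables $(\zeta,y)$. They differ as follows:

$$\begin{array}{lll}\mathcal D_2:&m=2,\quad v=(w_1,w_2,1),&\pi(v)=v_1;\\ \mathcal D_3:&m=3,\quad v=w,&\pi(v)=v_1+\mu v_3,\quad\mu=8^{-\ell-2}/U.\end{array}$$

For $\mathcal D_2$ we always assume $e^{-\ell}\le t\le1/n$. The constraints of $\mathcal D_3$ are homogeneous, so changing $t$, or scaling the objective to make it integral, only rescales $w$. We therefore take $t=1$ for $\mathcal D_3$.

Counting zero entries too, both programs have

$$L=\Theta(\ell)+O(n\ln\Gamma)+(\ln\Gamma)^{O(1)}. \tag{8}$$

**Lemma 4.1.** *Both programs satisfy (A), (B) and (C).*

*Proof:* In a recession direction $(v,\zeta,y)$ we have $v+\zeta\bar v\in K$ and $\zeta\ge0$, and also $v_3=0$ for $\mathcal D_2$. The objective equals $\pi(v+\zeta\bar v)+(U-\pi(\bar v))\zeta$. It is positive unless $\zeta=0$ and $v=0$, and in that case $y=0$ as well.

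So the objective is positive on every nonzero recession direction. This gives (C). It also places $(a,b)$ in the interior of the cone spanned by the columns, so $\mathcal P$ has a positive feasible solution. Finally, $\bar v\in\Omega$ shows that some combination of the rows of $B$, with $\zeta=1$, is positive. This gives boundedness. ∎

Let $K_+=K\cap\{v_2\ge0\}$, and write $v\succeq v'$ for $v-v'\in K_+$. Define

$$F(v)=\Phi(v)-C-N\ln v_2,\qquad F_0(v)=-d\ln q(v)-N\ln v_2,\qquad\chi(s)=s-1-\ln s .$$

Up to a term independent of $w$, the function $\tilde f^d(t,w)/t$ equals

$$f(w)=\pi(v)/t+\min_{\zeta>0}\{F(v+\zeta\bar v)+\chi(U\zeta/t)\}. \tag{9}$$

We compare it with the *model* $g(w)=v_1/t+F_0(v)$.

On $\operatorname{int}K_+$ we use

$$\tau=\tfrac12\ln\frac{v_3}{v_1},\qquad\psi=\tfrac12\ln\frac{v_1v_3}{v_2^2},\qquad\rho=M\frac{q(v)}{v_2^2}=M(e^{2\psi}-1).$$

Here $\tau$ measures progress along the curved boundary of the cone, while $\psi$ and $\rho$ measure distance from that boundary. We have $0<\psi\le\rho/(2M)$ and

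$$F_0(v)=-\frac\nu2\ln(v_1v_3)+N\psi-d\ln(1-e^{-2\psi}). \tag{10}$$

A point $w$ is *regular* if $v\in\operatorname{int}K_+$ and

$$-1\le\tau\le\ell+1,\qquad\Gamma^{-4}\le v_1/t\le\Gamma^4,\qquad\Gamma^{-16}\le\rho\le3. \tag{11}$$

A quantity is *negligible* if its absolute value is at most $\Gamma^{O(1)}U^{-1/3}$. For large $n$ this is smaller than any fixed power of $1/\Gamma$. All implied constants below are absolute.

**Lemma 4.2.**

(i) *For every $w$, the minimizer $\zeta$ in (9) satisfies*

$$f(w)\ge\frac{\pi(v+\zeta\bar v)}{2t}+\frac{U\zeta}{4t}-O(n(\ell+\ln U)). \tag{12}$$

(ii) *At a regular point, the local norms of $f$ and $g$ have negligible relative difference. Their decrements differ negligibly, and so do the ratios $\dot v_i/v_i$ of their Newton directions $\dot v$.*

(iii) *A safe step from a regular point $v$ ends at a point $v'\succeq v/(4\Gamma)$.*

*Proof:* (i) Put $Y=v+\zeta\bar v$. By (5) and (10), $F(Y)\ge-\frac\nu2\ln(Y_1Y_3)$. Also $\pi(v)\ge\pi(Y)-2\zeta$ and $\chi(s)\ge s/2-1$.

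For $\mathcal D_3$, use $Y_1Y_3\le\pi(Y)^2/\mu$. For $\mathcal D_2$, use $Y_1\le\pi(Y)/t$ and $\nu\ln Y_3\le\nu\zeta\le\zeta/t$. In either case half of the term $\pi(Y)/t$ absorbs its logarithm at a cost $O(n\ln n)$. This gives (12).

(ii) Let $v'$ be within $g$-distance $1/2$ of $v$. By (S1), $v/2\preceq v'\preceq3v/2$. Together with (11) this gives $v'\in\Omega$. The matrix $\begin{pmatrix}v_1&v_2\\v_2&v_3\end{pmatrix}$ dominates $(1-e^{-\psi})\operatorname{diag}(v_1,v_3)$, and $v_2,v_3\ge e^{-2}v_1$. Hence

$$v'\succeq\alpha\bar v\quad\text{with}\quad\alpha=t\,\Gamma^{-O(1)}. \tag{13}$$

Adding a positive multiple of $\bar v$ does not increase $F$, since it allows every slack to increase. The choice $\zeta=t/U$ in (9) therefore gives $f(w')\le\pi(v')/t+F_0(v')+1/U$. For $\mathcal D_3$ we also have $\mu v_3'\le v_1'/U$.

In the other direction, (13) gives

$$F(v'+\zeta\bar v)\ge F_0((1+\zeta/\alpha)v')\ge F_0(v')-\nu\zeta/\alpha .$$

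Minimizing over $\zeta$ yields $f(w')\ge g(w')+\ln(1-\nu t/(\alpha U))$. Thus $|f-g|\le\Gamma^{O(1)}/U$ on the ball.

Now apply Lemma 3.6. By (S1), $|h_i|/v_i\le\|h\|_g$ for every direction $h$, and hence $\lambda_g\le\sqrt\nu+v_1/t$.

(iii) By (10), (11) and the preceding estimate, $f(w)\le\Gamma^{O(1)}$. Let $v^+$ be the end of the lengthened step in (3), and let $\zeta^+$ be its inner minimizer. By (12), $\zeta^+/t$ is negligible. So (13) gives $\zeta^+\bar v\preceq v/(2\Gamma)$. As $v^++\zeta^+\bar v\succeq0$,

$$(1+1/\Gamma)v'=v^++v/\Gamma\succeq v/(2\Gamma).\qquad∎$$

## 5. Newton Steps.

Dots denote derivatives along a Newton direction. Its *slope* is $s=\dot\psi/\dot\tau$. The following formulas are derived in the Appendix.

**Lemma 5.1.**

(i) *For $\mathcal D_3$, the Newton direction of the model has*

$$\dot\tau=\frac{v_1\rho}{2d(M+\rho)},\qquad s=\frac{1-\rho}{2M+1+\rho},\qquad\frac{\dot v_1}{v_1}\ge1-v_1. \tag{14}$$

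(ii) *For $\mathcal D_2$, put $\theta=2v_2^2/(Nt)$. The model has its minimum at $\theta=\rho=1$. Its Newton direction and decrement satisfy*

$$\dot\tau+\dot\psi=\frac{\rho(\theta-1)}{1+\rho},\qquad\dot\psi=\frac{\rho}{1+\rho}\cdot\frac{(1-\rho)(1+\theta\rho)}{2(M+\rho)}, \tag{15}$$

$$\lambda_g^2=N(\theta-1)^2\frac\rho{1+\rho}+d(1-\theta\rho)^2. \tag{16}$$

At a regular point where the model has $\dot\tau\ge\Gamma^{-O(1)}$ and a bounded slope, Lemma 4.2(ii) shows that $f$ has $\dot\tau>0$ and a negligibly different slope.

The slopes will be of order $1/M$. A straight step that advances $\tau$ by $h$ gains about $h/M$ in depth from the slope, but loses about $h^2$ because the boundary is curved. So the average advance is $O(1/M)$. The next lemma makes this precise.

**Lemma 5.2.** *Let $\bar s^2\le1/(10M)$. Suppose the Newton direction of $f$ at a regular point has $\dot\tau>0$ and*

$$|s|\le\bar s,\qquad s\ge\Gamma^{-3}\ \text{ if }\rho\le1/2,\qquad s\le0\ \text{ if }\rho\ge2 .$$

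*Let a safe step lead to a point with $v_1'/t\le\Gamma^4$, and put $h=\tau'-\tau$. Then $0\le h\le1$, $\ \Gamma^{-16}\le\rho'\le3$, and*

$$\psi'\le\psi+2\max\{s,0\}\,h-h^2/3. \tag{17}$$

*If $T$ consecutive steps of this kind advance $\tau$ by at least $H>0$, then*

$$T\ge\frac{H^2}{5/M+6\bar sH}. \tag{18}$$

*Proof:* By Lemma 4.2(iii), the step stays in $\operatorname{int}K_+$. The ratio $v_3/v_1$ is monotone along it, so $h\ge0$. Since $\dot\tau\neq0$, the coordinate $v_2$ is a fixed linear combination of $v_1$ and $v_3$ along the step. Hence $e^{-\psi}$ is a linear combination of $e^{-\tau}$ and $e^\tau$, which gives

$$\psi'=\psi-\ln(\cosh h-s\sinh h). \tag{19}$$

It follows that

$$0<\psi'\le\psi-\ln\cosh h+2\max\{s,0\}\tanh h .$$

Since $\psi\le3/(2M)$, this forces $h\le1$. Then $\ln\cosh h\ge h^2/3$, and (17) follows.

If $\rho\ge2$, then $\rho'\le\rho$ by (19). Otherwise we use $\cosh h-s\sinh h\ge(1-s^2)^{1/2}$, which gives

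$$M+\rho'\le(M+2)/(1-\bar s^2)\le M+3 .$$

For the lower bound on $\rho'$, suppose first that $\rho\le1/2$ and $h\le\Gamma^{-3}$. Then $\tanh(h/2)\le s$, and (19) gives $\rho'\ge\rho$.

In the remaining case $\cosh h-e^{-\psi}\ge\Gamma^{-6}/2$. The bilinear form $\langle v,v'\rangle=(v_1v_3'+v_3v_1')/2-v_2v_2'$ is nonnegative on $K\times K$. So Lemma 4.2(iii) gives $q(v')\ge\langle v,v'\rangle/(4\Gamma)$. Dividing by $v_1'v_3'$, we obtain

$$\rho'\ge1-e^{-2\psi'}\ge\frac1{4\Gamma}\,\frac{v_1}{v_1'}\,e^{-h}\big(\cosh h-e^{-\psi-\psi'}\big)\ge\frac{\Gamma^{-15}}{24}\ge\Gamma^{-16}.$$

Finally, let $H'\ge H$ be the total advance of the $T$ steps. Summing (17) and applying the Cauchy–Schwarz inequality gives $H'^2/T\le\sum h^2\le5/M+6\bar sH'$. The right side of (18) increases with $H$, so (18) follows. ∎

## 6. Lower Bounds.

We begin with the search for a first centered point.

**Theorem 6.1.** *For $\mathcal D_3$ and any $t>0$, every sequence of safe Newton steps from $w^0=0$ to a centered point has at least $M\ell/11=\Omega(n\ell/\ln\Gamma)$ steps.*

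*Proof:* Take $t=1$. We may assume that there are at most $\Gamma^2$ steps. All iterates satisfy

$$f(w^i)\le f(0)\le F(\bar v/U)=O(n\ln U). \tag{20}$$

By (12), their inner minimizers $\zeta$ are negligible, and $w_1^i=O(\Gamma^2)$.

*Leaving the origin.* Put $Y=w+\zeta\bar v$ and $W=\nabla^2F(Y)^{-1}$, and write $\pi(v)=a^Tv$. The optimality condition in (9) is

$$\bar v^T\nabla F(Y)+U-1/\zeta=0 .$$

Since $\bar v^T\nabla F(Y)\le0$, we have $\zeta\ge1/U$. Differentiating the condition gives

$$\nabla f=a+\nabla F(Y),\qquad(\nabla^2f)^{-1}=W+\zeta^2\bar v\bar v^T .$$

The function $F$ is logarithmically homogeneous of degree $\nu$. So $W\nabla F(Y)=-Y$ and $Y^T\nabla F(Y)=-\nu$. By (S1), a linear function $l$ that is nonnegative on $K_+$ satisfies $(l^TWl)^{1/2}\le l^TY$. Consequently

$$dw=w+\beta\bar v-Wa,\qquad\beta=\zeta^2(U-a^T\bar v)\ge\zeta/2,$$

$$\|Wa\|_\infty\le\|Y\|_\infty\,a^TY,\qquad\lambda\ge\sqrt\nu-a^TY .$$

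Consider the increasing sequence of convex cones

$$\mathcal C_i=\{\alpha\bar v+h:\alpha\ge0,\ \|h\|_\infty\le36\,i\,\Gamma^{-4}\alpha\}.$$

Suppose $w^i=\alpha\bar v+h\in\mathcal C_i$ and $w_1^i<\Gamma^{-4}$. Then $\alpha+\zeta\le3\Gamma^{-4}$, $\|Y\|_\infty\le2(\alpha+\zeta)$ and $a^TY\le3(\alpha+\zeta)$. So $w^i$ is not centered, and

$$\|Wa\|_\infty\le6(\alpha+\zeta)^2\le36\,\Gamma^{-4}(\alpha+\beta).$$

Hence $dw$ and $w^{i+1}$ lie in $\mathcal C_{i+1}$.

By induction there is a first iterate with $w_1\ge\Gamma^{-4}$, and it is a positive multiple of $\bar v+O(\Gamma^{-2})$. It has $\tau=o(1)$ and $\rho=(1+o(1))/d$, so it is regular.

*Moving along the boundary.* At a regular iterate, (14) verifies the hypotheses of Lemma 5.2 with $\bar s=1/M$. If $v_1\le1/2$, then (14) and Lemma 4.2(ii) show that $v_1$ does not decrease. If $v_1>1/2$, then $v_1'\ge1/(8\Gamma)$ by Lemma 4.2(iii). Thus the iterates stay regular until $\tau>\ell+1$.

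The model is unbounded below, as the points $(1,r,2r^2)$ with $r\to\infty$ show. By (S3) its decrement is at least $1$ everywhere, so no regular point is centered for $f$. Therefore $\tau$ must advance by at least $\ell$, and (18) gives $T\ge M\ell^2/(5+6\ell)\ge M\ell/11$. ∎

We turn to recentering after a reduction of $t$.

**Theorem 6.2.** *For $\mathcal D_2$, let $e^{-\ell}\le t<t'\le1/n$ and $\kappa=t'/t=e^\delta\le\Gamma$. Start at any point centered for $t'$.*

(i) *If $T$ safe Newton steps for $\tilde f^d(t,\cdot)$ reach a point centered for $t$, then*

$$T+1=\Omega\Big(\frac n{\ln\Gamma}\min\{\delta,\delta^2\}\Big).$$

(ii) *If $\Gamma\le2^{c_0\sqrt n}$ and $4\le\kappa\le\Gamma/(16n)$, then the centering algorithm needs $\Omega(n\kappa/\ln\Gamma)$ iterations to reach a point centered for $t$.*

*Proof:* We first locate the points centered for $t$. The minimizer $w^*$ of the model is regular, so the decrement of $f$ is negligible there. By (S1), (S3) and Lemma 4.2(ii), a centered point is within distance $0.51$ of $w^*$ in the norm of $g$ at $w^*$.

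Express its displacement from $w^*$ in the coordinates $(\alpha,\beta)$ of (23) in the Appendix. Then

$$2N\alpha^2+d\beta^2\le0.51^2,\qquad\theta=(1+\alpha)^2,\qquad\theta\rho=1+\beta-M\alpha^2 .$$

Hence every centered point satisfies

$$|\ln\theta|\le N^{-1/2},\qquad1/2\le\rho\le2. \tag{21}$$

The same holds for $t'$. So the starting point has $|\ln\theta-\delta|\le N^{-1/2}$, with $\theta$ computed for $t$.

(i) Put $\delta_1=\min\{1,\delta\}$. If $M\delta_1^2\le2000$, then $\delta<1$ and the assertion is trivial. Otherwise both $N^{-1/2}$ and $3/M$ are at most $\delta/44$. Consider the steps taken until $\ln\theta$ first falls below $\delta/2$, which must happen by (21).

At a regular point with $e^{\delta/2}\le\theta\le2\kappa$, formula (15) gives, for the model,

$$\Big|\frac s{1+s}\Big|=\frac{|1-\rho|(1+\theta\rho)}{2(M+\rho)(\theta-1)}\le\frac4{M(1-1/\theta)}\le\frac{12}{M\delta_1}.$$

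It also gives $\dot\tau\ge\Gamma^{-O(1)}$, with $s\ge\Gamma^{-2}/8$ when $\rho\le1/2$ and $s\le-\Gamma^{-2}$ when $\rho\ge2$. So the direction of $f$ satisfies the hypotheses of Lemma 5.2 with $\bar s=13/(M\delta_1)$.

Since $v_1=e^{-2\tau}$, such a step does not increase $v_1$. Initially $v_1/t=N\theta(1+\rho/M)/2\le N\kappa$. As long as $\theta\ge e^{\delta/2}$, we therefore have

$$\theta\le2\kappa,\qquad1\le v_1/t\le\Gamma^2,\qquad0\le\tau\le\ell/2 .$$

By induction, all the steps considered start at regular points.

The quantity $\ln\theta+2\tau+2\psi$ is constant, and $0<\psi\le3/(2M)$. So these steps advance $\tau$ by at least $\delta/5$. Now (18) gives $T\ge M\delta\delta_1/525$.

(ii) The right side of (4) is at most $2n\kappa\le\Gamma/8$, so all steps are safe by Lemma 2.1. Consider the steps taken until $\theta<\kappa/2$. They are among those studied in (i), and they advance $\tau$ by at least $1/4$. At their starting points $\kappa/2\le\theta\le2\kappa$, so (15) gives

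$$s\le6\max\{\rho,1/\kappa\}/M .$$

Call a step *deep* if it starts with $\rho\ge1/\kappa$. For a deep step, (15) and (16) give $\dot\tau=\Theta(\kappa\rho)$ and $\lambda=\Theta(\kappa\sqrt{N\rho})>1$. Hence $\sigma=1/(1+\lambda)$, and

$$h=-\tfrac12\ln(1-2\sigma\dot\tau)\ge\sigma\dot\tau=\Omega\big(\sqrt{\rho/N}\big).$$

It follows that $s/h=O(d/\sqrt N)=O(c_0)$. For small $c_0$, inequality (17) becomes $\psi'\le\psi-h^2/6$. Since $\rho/N\ge\psi/d$,

$$\sqrt\psi-\sqrt{\psi'}\ge\frac{h^2}{12\sqrt\psi}=\Omega\big(h/\sqrt d\big).$$

So the initial run of deep steps advances $\tau$ by $O(\sqrt{d/M})=O(c_0)\le1/8$.

After that run we have $\psi\le1/(2M\kappa)$. Every later step considered, deep or not, satisfies

$$\psi'\le\psi+12h/(M\kappa)-h^2/6 .$$

These steps advance $\tau$ by at least $1/8$. Summing as in the proof of (18) shows that there are $\Omega(M\kappa)$ of them. ∎

By Lemma 2.2, part (i) is sharp up to the factor $\ln\Gamma$ for bounded $\kappa$. Part (ii) is sharp up to that factor throughout its range.

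It remains to express the results in terms of the input size.

**Theorem 6.3.** *Let $n$ be sufficiently large, $n\ln n\le\ell\le2^{c_0n/3}$ and $\Gamma=\ell^3$. Then both programs have $L=\Theta(\ell)$, and the following hold.*

(i) *For $\mathcal D_3$ and any $t$, including $t=2^{2L}$, reaching a centered point from $w=0$ takes $\Omega(nL/\ln L)$ safe Newton steps.*

(ii) *For $\mathcal D_2$, let $1/n=t^0>t^1>\dots>t^r$, with $e^{-\ell}\le t^r\le e^{-\ell/2}$ and all ratios $t^{i-1}/t^i\le\Gamma$. Suppose a method starts at a point centered for $t^0$ and recenters for each $t^i$ by safe Newton steps. Then the number of steps plus $r$ is $\Omega(L\sqrt{n/\ln L})$. If every ratio is at least $e^\delta$, where $0<\delta\le1$, this number is $\Omega(\delta nL/\ln L)$.*

*Exact line search and the step lengths of the centering algorithm are safe in (i). They are safe in (ii) when the ratios are at most $\ell$.*

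*Proof:* The size follows from (8), and (i) is Theorem 6.1.

For (ii), let $\delta_i=\ln(t^{i-1}/t^i)$, so that $\sum\delta_i\ge\ell/4$. By Theorem 6.2(i), stage $i$ contributes

$$\Omega\big(1+M\delta_i\min\{1,\delta_i\}\big).$$

This is always $\Omega(\sqrt M\,\delta_i)$, and it is $\Omega(M\delta\,\delta_i)$ if $\delta_i\ge\delta$. Summing over $i$ gives both bounds.

The gap $f(w)-\min f$ is $O(n\ell)$ in (i), by (12) and (20). It is $O(n\ell)$ in (ii) when the ratios are at most $\ell$, by (4). So Lemma 2.1 gives the last assertion. ∎

Statement (d) of the Introduction is Theorem 6.2(ii) with $\ell=n$, $\Gamma=2^{\lfloor c_0\sqrt n\rfloor}$, $t'=1/n$ and $\kappa=\Gamma/(16n)$. In this case (8) gives $L=n^{O(1)}$.

## 7. Toward Faster Methods.

The inner problems in (7) have only $O(\ln\Gamma)$ variables and $O(\ln\Gamma)$ distinct inequalities. Solving them exactly is nevertheless enough to present the outer method with a curved barrier over a very long range. On the program of Theorem 6.3(ii), halving $t$ and using exact line search is slower than the tracing algorithm of [7] by a factor $\Omega(\sqrt n/\ln L)$.

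A substantially faster method must leave the class studied here. It could use other directions, such as predictor, quasi-Newton or cutting plane steps. It could omit recentering, or solve the inner problems inexactly, as proposed in [7, Section 7] and analyzed in [13]. It could also take steps that violate (3). Such steps may end so close to the boundary of the cone that (5) no longer controls the derivatives. Our theorems make no claim about these methods.

Two coupling constraints are the fewest possible in Theorem 6.3(ii), because for $m=1$ one exact line search recenters. We do not know whether two suffice in Theorem 6.3(i), or whether the logarithmic factors can be removed.

## Appendix. Calculation of the Newton Directions.

Let $Dg$ and $D^2g$ denote the first and second derivatives of the model in a direction $\dot v$. The Newton direction minimizes $Dg+\frac12D^2g$. Put $\alpha=\dot v_2/v_2$.

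*Proof of Lemma 5.1(i):* We have

$$\dot v_1/v_1=\alpha+\dot\psi-\dot\tau,\qquad\dot v_3/v_3=\alpha+\dot\psi+\dot\tau .$$

With $R=v_1v_3/q(v)=1+M/\rho$,

$$\frac{q(v+\sigma\dot v)}{q(v)}=1+2\sigma(\alpha+R\dot\psi)+\sigma^2(\alpha^2+2R\alpha\dot\psi+R\dot\psi^2-R\dot\tau^2).$$

Since $N=2dM$ and $t=1$, this gives

$$\begin{aligned}Dg&=v_1(\alpha+\dot\psi-\dot\tau)-2d\big[(M+1)\alpha+R\dot\psi\big],\\ D^2g&=2d\big[(M+1)\alpha^2+2R\alpha\dot\psi+R(2R-1)\dot\psi^2+R\dot\tau^2\big].\end{aligned} \tag{22}$$

The Newton equations are

$$2dR\dot\tau=v_1,\qquad(M+1)(\alpha-1)+R\dot\psi=-R\dot\tau,\qquad\alpha-1+(2R-1)\dot\psi=-\dot\tau .$$

The first gives $\dot\tau$. Eliminating $\alpha$ from the other two gives

$$s=\frac{R-M-1}{(M+1)(2R-1)-R}=\frac{1-\rho}{2M+1+\rho}.$$

By logarithmic homogeneity, $\dot v_1=v_1-(\nabla^2F_0(v)^{-1})_{11}$. The last entry is at most $v_1^2$ by (S1). This proves (14). ∎

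*Proof of Lemma 5.1(ii):* Here $\dot v_3=0$. Put $\beta=(\dot v_1-2v_2\dot v_2)/q(v)$. Then

$$q(v+\sigma\dot v)/q(v)=1+\sigma\beta-\sigma^2M\alpha^2/\rho,\qquad\theta\rho=q(v)/(dt).$$

Therefore

$$Dg=N(\theta-1)\alpha+d(\theta\rho-1)\beta,\qquad D^2g=N(1+1/\rho)\alpha^2+d\beta^2. \tag{23}$$

The gradient vanishes exactly when $\theta=\rho=1$. The Newton direction is

$$\alpha=-\frac{\rho(\theta-1)}{1+\rho},\qquad\beta=1-\theta\rho,$$

and substitution in $D^2g$ gives (16). Finally,

$$\dot\tau+\dot\psi=-\alpha,\qquad\frac{\dot\rho}\rho=\beta-2\alpha=\frac{(1-\rho)(1+\theta\rho)}{1+\rho},\qquad\dot\psi=\frac{\dot\rho}{2(M+\rho)},$$

which proves (15). ∎
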